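# Efficient Adversarially Robust Generalization from One Label, with No Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhai et al. (2019) proposed that the extra data needed for adversarial robustness can be unlabeled. They proved this for two spherical Gaussians, where a linear classifier is robust. We remove both the parametric model and the assumption on the classifier. Let the two classes be arbitrary unknown strongly log-concave distributions on $\mathbb R^d$ at unit scale, and suppose that some classifier, however complicated, is robust to $\ell_2$ perturbations of size $\epsilon\sqrt d$. From one labeled point and $d^{\mathrm{poly}(1/\epsilon)}$ unlabeled points, we learn a classifier whose robust risk at radius $\epsilon^{O(1)}\sqrt d$ is exponentially small in $d$. Both training and prediction take time $d^{\mathrm{poly}(1/\epsilon)}$, while the adversary is computationally unbounded. The main tool is a recurrence with spectral clipping. It evaluates an arbitrary Lipschitz map in polynomial time and stays accurate under distribution shifts of order $\sqrt d$.

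## 1 Introduction

Accurate classifiers can often be fooled by small changes to their input (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) removes this weakness on the training set, but much of the gain is lost on new data. Schmidt et al. (2018) showed that robustness can require far more samples than accuracy does.

Zhai et al. (2019) argued that these samples need not be labeled. They bounded the robust risk by the standard risk plus a label-free stability term. For two spherical Gaussians, they showed that principal component analysis (PCA) and one label give a robust halfspace. They left broader function classes open.

Later general theorems count samples but give no efficient algorithm. Some restriction is unavoidable: under cryptographic assumptions, there are tasks that have a robust classifier but no efficient one (Degwekar et al., 2019; see also Bubeck et al., 2019). We ask whether a shape condition on the data alone makes the conclusion of Zhai et al. true for an efficient learner, with nothing assumed about the decision boundary.

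We show that strong log-concavity is such a condition. The main difficulty arises after the labels have been recovered. Low-degree polynomials are the usual tool for nonparametric learning in high dimension, but they are controlled only on typical inputs. For example, take two product distributions whose coordinates first differ in the fourth moment. The statistic $\sum_i x_i^4$ separates them by $\Theta(d)$, yet an adversary closes this gap by moving one coordinate by $O(d^{1/4})$. Truncating the coordinates repairs this example, but a general distribution has no preferred coordinates. We replace truncation by clipping the singular values of a sequence of input-dependent matrices.

Our contributions are as follows.

- In Section 3.2.1, we show that any Lipschitz function of noisy strongly log-concave data can be approximated by a polynomial-size recurrence. Its sensitivity to adversarial shifts does not depend on the dimension.
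- In Section 3.2.2, we use this recurrence to learn a classifier with robust radius $\Omega(\sqrt d)$ from one label, whenever a classifier with a radius of this order exists. In particular, we obtain a dimension-free $\ell_\infty$ radius.
- In Section 4, we give the algorithm. It uses one eigenvector computation, least squares and singular value decompositions.

## 2 Related works

**Unlabeled data and robust generalization.** Carmon et al. (2019) and Uesato et al. (2019) also analyzed the two-Gaussian model. Attias et al. (2022) characterized the number of labels needed in realizable semi-supervised robust PAC learning. VC classes are robustly learnable (Montasser et al., 2019), and their sample complexity has recently been settled (Montasser, 2026; Hanneke and Shaeiri, 2026). These PAC results need a class of bounded complexity and do not give polynomial running time.

**Efficient robust classifiers.** Awasthi et al. (2019) treat linear and quadratic threshold functions. Lange et al. (2026) agnostically learn arbitrary classifiers of small boundary volume under a single Gaussian marginal. Their setting is incomparable with ours: they allow label noise, but concentration confines the meaningful radii to $O(1)$.

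Randomized smoothing (Cohen et al., 2019) turns error $p$ under unit Gaussian noise into a radius of order $\sqrt{\log(1/p)}$. We use this principle in our last step. What we supply is an efficiently learnable base classifier with $p=e^{-\Omega(d)}$. Like the diffusion classifier of Chen et al. (2024), it compares denoising losses. We know of no earlier polynomial-time learner with radius $\Omega(\sqrt d)$ for general strongly log-concave classes, even when every sample is labeled.

**Log-concave distributions.** Mixtures can be clustered when their means or low-order moments are well separated (Kothari et al., 2018; Boedihardjo and Xie, 2026). Our clustering step is a Galerkin method for the Laplacian, as in Cabannes and Bach (2024).

Lemma 5 below combines the monotonicity argument of Klartag and Putterman (2021) with the log-convexity method of Agmon and Nirenberg (1967). Lemma 6 is a form of Gaussian-rate polynomial approximation, which Bizeul and Klartag (2026) established for strongly log-concave measures. We prove the form we need. The preprint arXiv:2612.27425 also uses the heat flow to compare distributions through their moments.

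Our noisy path is the process of Föllmer (1985), and our recurrence without clipping is a discrete analogue of the Wiener–Itô expansion. We pass from a coupling bound to an exponential tail by the method of Marton (1996). Clipping resembles spectral normalization (Miyato et al., 2018), but it acts at prediction time on matrices that depend on the input.

## 3 Main results

### 3.1 Notations and definitions

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. For a random element $X$, we write $\|X\|=(\mathbb E|X|^2)^{1/2}$. The quadratic Wasserstein distance is $W_2$, and $\gamma_u=\mathcal N(0,uI)$. The letters $c,C$ denote positive universal constants that may change from line to line. Running times are in real arithmetic, with eigenvalue and singular value decompositions at polynomial cost.

**Definition 1** (Robust risk). The robust risk of $f:\mathbb R^d\to\{\pm1\}$ at radius $r$ is
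$$R_r(f)=\Pr_{(x,y)}\big[\exists x':\ |x'-x|\le r,\ f(x')\ne y\big].$$

**Definition 2** (Strong log-concavity). $\mathcal S(a)$ is the set of distributions with a density $e^{-V}$ such that $V(x)-|x|^2/(2a)$ is convex. The value $+\infty$ is allowed.

This set contains all nondegenerate Gaussians with covariance at most $aI$. It is closed under restriction to convex bodies and reweighting by log-concave functions.

### 3.2 Robust generalization analysis

We first state the result on evaluating Lipschitz maps and then apply it to learning. All proofs are in the appendix.

#### 3.2.1 General results

Fix $t\in(0,1/2]$ and an integer $m$ such that $h=(1-t)/m\le t/9$. Put
$$\tau_j=jh,\qquad s_j=1-\tau_j,\qquad \rho=(1-\sqrt h)^{1/2}.$$

**Definition 3** (Noisy path). The noisy path of $x\in\mathbb R^d$ is $z_j=\tau_jx+B(\tau_j)$ for $0\le j\le m$, where $B$ is a standard Brownian bridge on $[0,1]$. If $x\sim P$, we call it a $P$-path.

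A $P$-path is a Markov chain started at $z_0=0$. Let $\pi_{j,z}$ be the law of $z_{j+1}$ given $z_j=z$; formula (7) defines it for every $z$. With $w\sim\pi_{j,z}$, define the *drift* $v_j$ and the *lift* $\mathcal T_j$ of a map $F:\mathbb R^d\to\mathbb R^N$ by
$$v_j(z)=\frac{\mathbb Ew-z}{h},\qquad \mathcal T_jF(z)=\Big(\mathbb EF(w),\ \frac{\rho}{\sqrt h}\operatorname{Cov}(F(w),w)\Big)\in\mathbb R^N\times\mathbb R^{N\times d}.$$
We regard $\mathcal T_jF$ as a map into $\mathbb R^{N(d+1)}$, so lifts can be composed. The *innovations* of the path are $z_{j+1}-z_j-hv_j(z_j)$.

**Definition 4** (Clipped recurrence). Fix a depth $i\le m$ and a constant $L$, and set $L_j=L\prod_{k=j+1}^i(1+3h/s_k)$. The recurrence starts from a state $\hat\Phi_0\in\mathbb R^{N(d+1)^i}$ and reads $\xi_0,\dots,\xi_{i-1}\in\mathbb R^d$. At step $j$ it splits the state as $\hat\Phi_j=(\alpha,M)$, in the format of a lift, and sets
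$$\hat\Phi_{j+1}=\alpha+\frac{\rho}{\sqrt h}\operatorname{clip}(M)\,\xi_j .$$
Here $\operatorname{clip}$ caps the singular values at $\sqrt h\,L_{j+1}$. The output is $\hat\Phi_i\in\mathbb R^N$.

**Theorem 1.** *Let $P\in\mathcal S(1)$, let $F:\mathbb R^d\to\mathbb R^N$ be smooth and $L$-Lipschitz, and put $\Phi=(\mathcal T_0\cdots\mathcal T_{i-1}F)(0)$. Let $z'$ be a $P$-path that is Markov with respect to a filtration $(\mathcal G_j)$, with innovations $\xi'_j$. Let $\xi_j$ be any square-integrable $\mathcal G_{j+1}$-measurable vectors. Then, for every fixed initial state,*
$$\|\hat\Phi_i-F(z_i')\|\le|\hat\Phi_0-\Phi|+24Lt^{-7/2}h^{1/4}\sqrt d+\sum_{j<i}L_{j+1}\|\xi_j-\xi'_j\|.$$

The three terms are the estimation error, the approximation error and the effect of the perturbation. The coefficients $L_{j+1}\le8L/t^3$ depend on neither $d$ nor $h$. Thus we can make the approximation more accurate without making it more fragile.

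#### 3.2.2 Learning from log-concave mixture model

For comparison, we recall the Gaussian result.

**Theorem 2** (Theorem 4 of Zhai et al., 2019). *Let the classes be $\mathcal N(\pm\theta,\sigma^2I)$ with $|\theta|=\sqrt d$ and $\sigma=O(d^{1/4})$. For large $d$, PCA on $\Omega(d)$ unlabeled points, with the sign fixed by one labeled point, gives with high probability a halfspace whose robust risk at $\ell_\infty$ radius $1/2$ is at most $1\%$.*

**Definition 5** (Log-concave mixture model). The label $y\in\{\pm1\}$ is uniform and $x\sim P_y$. Here $P_{+1},P_{-1}\in\mathcal S(\sigma^2)$ are unknown, and their means have norm at most $\sigma\sqrt d$.

**Theorem 3.** *Let $\epsilon\in(0,1]$ and $d\ge d_0(\epsilon)$. In the log-concave mixture model, suppose that some classifier has robust risk at most $1/4$ at radius $\epsilon\sigma\sqrt d$, or merely that $W_2(P_{+1},P_{-1})\ge\epsilon\sigma\sqrt d$. Given $\epsilon$, $\sigma$, **one labeled point** and $d^{\mathrm{poly}(1/\epsilon)}$ **unlabeled points**, Algorithm 1 returns a deterministic classifier $\hat f$. With probability at least $1-1/d$,*
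$$R_{c\epsilon^{25}\sigma\sqrt d}(\hat f)\le17\exp(-c\epsilon^{48}d).$$
*Training and each evaluation of $\hat f$ take time $d^{\mathrm{poly}(1/\epsilon)}$.*

The same bound follows for $\ell_\infty$ perturbations of size $c\epsilon^{25}\sigma$. For fixed $\epsilon$ the $\ell_2$ radius is optimal up to a constant factor, because at radius $4\sigma\sqrt d$ the adversary can move all but an exponentially small fraction of the inputs to the origin.

That factor depends on $\epsilon$, and we have not optimized the exponents. Theorem 3 also does not contain Theorem 2, whose scaling corresponds to $\epsilon\approx d^{-1/4}$.

**Proof sketch.** Rescale so that $\sigma=1$. For a small universal constant $c_0$, take
$$t=\epsilon^2/64,\qquad m=\lceil c_0^{-4}t^{-68}\rceil,\qquad\kappa=c_0^2t^{24}d,\qquad r=\sqrt{t\kappa/2}.\tag{1}$$
There are three steps. First, we split the unlabeled data using the most stable low-degree polynomial. Second, for each class and each $i<m$, we estimate
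$$\Phi^{(i)}=(\mathcal T_0\cdots\mathcal T_{i-1}v_i)(0).$$
Third, we assign a test point to the class that predicts its noisy path better.

To define this comparison, fix a class $P$ with estimates $\hat\Phi^{(i)}$, and take any path $z$. For $i=0,\dots,m-1$ in turn, let $\hat v_i$ be the output of the clipped recurrence of depth $i$, with $L=1/s_i$, initial state $\hat\Phi^{(i)}$ and inputs $\xi_0,\dots,\xi_{i-1}$. Set
$$\xi_i=z_{i+1}-z_i-h\hat v_i,\qquad \operatorname{cost}_P(z)=\frac1h\sum_{i<m}|\xi_i|^2.\tag{2}$$
The following lemmas cover the three steps. They are stated in the setting of Theorem 3, and $P,Q$ are the two classes in either order.

**Lemma 1.** *There are $D_0,K\le\mathrm{poly}(1/\epsilon)$ with the following property. Among nonconstant polynomials of degree at most $D_0$, let $q$ minimize the empirical ratio $\hat{\mathbb E}|\nabla q|^2/\widehat{\operatorname{Var}}\,q$ on $d^{CD_0}$ unlabeled points. With probability at least $1-d^{-2}$, one of the classifiers $\pm\operatorname{sign}(q-\hat{\mathbb E}q)$ has standard risk at most $\exp(-d^{1/K})$.*

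**Lemma 2.** *From $d^{\mathrm{poly}(1/h)}$ samples of $P$, Step 2 of Algorithm 1 computes vectors that satisfy $|\hat\Phi^{(i)}-\Phi^{(i)}|\le h\sqrt d$ for all $i<m$, with probability at least $1-d^{-2}$.*

**Lemma 3.** *Fix estimates of this accuracy for both classes. Then a $P$-path satisfies $\operatorname{cost}_Q\le\operatorname{cost}_P$ with probability at most $e^{-\kappa}$.*

The exponent in Lemma 3 is linear in $d$, which is what gives a radius of order $\sqrt d$.

## 4 Algorithm

Let $D=\lceil Ch^{-12}\rceil$. Given a sample of paths, let $\hat\Pi_j$ denote coordinatewise least-squares regression onto polynomials in $z_j$ of degree at most $D$. In particular, $\hat\Pi_0$ is the sample mean.

**Algorithm 1** (Clipped denoising classifier).

*Training.*

1. Compute the polynomial $q$ of Lemma 1 from one batch of unlabeled points. Split a second batch by the sign of $q-\hat{\mathbb E}q$. Give the label of the labeled point to the part on its side, and the opposite label to the other part.
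2. For each part separately, draw one noisy path per point. For each $i<m$, do the following.
   - Set $p\leftarrow(\hat\Pi_iz_{i+1}-z_i)/h$, a polynomial in $z_i$.
   - For $j=i-1,\dots,1$, set $A\leftarrow\hat\Pi_j[p(z_{j+1})]$ and then $p\leftarrow(A,\rho\sqrt h\,\nabla A)$.
   - If $i=0$, store $\hat\Phi^{(0)}=p(0)$. Otherwise store $\hat\Phi^{(i)}=\big(\hat{\mathbb E}p(z_1),\ \rho\,\widehat{\operatorname{Cov}}(p(z_1),z_1)/\sqrt h\big)$.
3. Draw $d^2$ independent Brownian bridges at the times $\tau_j$ and store them.

*Prediction.* Round the input to the grid $(r/\sqrt d)\mathbb Z^d$. Each stored bridge gives a noisy path of the rounded input and votes for the class with the smaller cost (2). Return the majority, breaking ties in a fixed way.

**Remark.** Step 1 is a generalized eigenvalue problem. Its numerator is an infinitesimal version of the stability term of Zhai et al., and for $D_0=1$ it is centered PCA. The adversary may know all the training data and the stored bridges. Our guarantee concerns the robust risk; it does not certify individual inputs.

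## 5 Conclusion

For strongly log-concave classes, the existence of a classifier with robust radius $\Omega(\sqrt d)$ implies that one can be learned from a single label and evaluated in polynomial time. The result is theoretical, and its exponents are far from practical. It remains open whether the radius can be brought within a universal constant of the optimum, and whether ordinary log-concavity suffices.

## A Background on log-concavity and the heat flow

### A.1 Functional inequalities and polynomials

Let $R\in\mathcal S(a)$, and write $\mathcal I(\nu\|R)=\mathbb E_\nu|\nabla\log(d\nu/dR)|^2$. We use the Poincaré, log-Sobolev and Talagrand inequalities (Bakry et al., 2014):
$$\operatorname{Var}_Rf\le a\,\mathbb E_R|\nabla f|^2,\qquad \mathrm{KL}(\nu\|R)\le\tfrac a2\,\mathcal I(\nu\|R),\qquad W_2(\nu,R)^2\le2a\,\mathrm{KL}(\nu\|R).\tag{3}$$
Also, a 1-Lipschitz function exceeds its mean by $\lambda$ with probability at most $e^{-\lambda^2/2a}$.

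Under any log-concave law, a polynomial $p$ of degree at most $D$ satisfies $(\mathbb E|p|^k)^{1/k}\le(Ck)^D\|p\|$ for $k\ge2$ (Carbery and Wright, 2001).

Now consider a log-concave law in dimension at most $2d$, or an equal mixture of two such laws. Take an orthonormal basis of the polynomials of degree at most $D$. By the case $k=4$, its empirical Gram matrix on $n$ samples has mean squared Frobenius error at most $d^{CD}/n$. So if $n\ge d^{CD}/(\beta^2\delta)$, then with probability at least $1-\delta$,
$$|\hat{\mathbb E}pq-\mathbb Epq|\le\beta\|p\|\|q\|\quad\text{for all }p,q\text{ of degree at most }D.\tag{4}$$

**Lemma 4.** *Let $R\in\mathcal S(a)$, and let a bar denote centering under $R$. Let $G_1,G_2,G_3$ be vector-valued maps, with $G_1\in L^2(R)$ and with $G_2,G_3$ Lipschitz with constants $l_2,l_3$. Then*
$$|\mathbb E\,\bar G_1\otimes\bar G_2|\le\sqrt a\,l_2\|\bar G_1\|,\qquad|\mathbb E\,\bar G_1\otimes\bar G_2\otimes\bar G_3|\le2a\,l_2l_3\|\bar G_1\|.$$

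*Proof.* By summing squares over coordinates, we may take $G_1$ scalar. The Poincaré inequality gives $\operatorname{Cov}(G_k)\preceq al_k^2I$ for $k=2,3$. The first bound follows by Cauchy–Schwarz. For a matrix $M$ with $|M|=1$, Poincaré also gives
$$\operatorname{Var}(\bar G_2^\top M\bar G_3)\le a\,\mathbb E\big(l_2|M\bar G_3|+l_3|M^\top\bar G_2|\big)^2\le4a^2l_2^2l_3^2.$$
Cauchy–Schwarz and a supremum over $M$ give the second bound. ∎

### A.2 The heat flow

For $R\in\mathcal S(a)$ and $u>0$, write $R_u=R*\gamma_u=e^{-V_u}$. Let $X\sim R$ and $Y_u=X+W_u$, where $W$ is a Brownian motion. Then $\nabla^2V_u=I/u-\operatorname{Cov}(X\mid Y_u)/u^2$. The conditional law of $X$ lies in $\mathcal S(au/(a+u))$, so
$$\frac{I}{a+u}\preceq\nabla^2V_u\preceq\frac Iu.\tag{5}$$
Put $\mathcal L=\Delta-\nabla V_u\cdot\nabla$ and $\Box=\frac12\Delta-\nabla V_u\cdot\nabla$. With expectations under $R_u$, integration by parts gives
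$$\frac d{du}\mathbb Eg_u=\mathbb E(\partial_u-\Box)g_u,\qquad\mathbb E(\mathcal Lg)^2=\mathbb E|\nabla^2g|^2+\mathbb E\nabla^2V_u(\nabla g,\nabla g).\tag{6}$$
For $\varphi$ of polynomial growth, the function $\varphi_u(y)=\mathbb E[\varphi(X)\mid Y_u=y]$ solves $\partial_u\varphi_u=\Box\varphi_u$.

The conditional moments of $X$ grow at most polynomially in $y$, locally uniformly in $u$ (Klartag and Putterman, 2021, proof of Lemma 2.2). The same therefore holds for all derivatives of $V_u$ and $\varphi_u$. This justifies the differentiations and integrations by parts below.

**Lemma 5.** *Let $f_u$ be vector-valued, with derivatives of such growth. Suppose that $\partial_uf=\Box f-Kf$, where $K=K_u(y)$ is a symmetric matrix with $0\preceq K\preceq k(u)I$. Put $H=\mathbb E|f|^2$ and $G=\mathbb E|\nabla f|^2$, and assume $H>0$. Then*
$$-H'=G+2\,\mathbb E\langle f,Kf\rangle,\qquad\big((a+u)G/H\big)'\le(a+u)k(u)^2.$$

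*Proof.* Put $b=-Kf$. For each coordinate $l$,
$$(\partial_u-\Box)f_l^2=2f_lb_l-|\nabla f_l|^2,$$
$$(\partial_u-\Box)|\nabla f_l|^2=2\nabla f_l\cdot\nabla b_l-|\nabla^2f_l|^2-2\nabla^2V_u(\nabla f_l,\nabla f_l).$$
The first identity gives $H'$. The second, together with (5) and (6), gives
$$G'\le-2\,\mathbb E\langle\mathcal Lf,b\rangle-\|\mathcal Lf\|^2-\frac G{a+u}.$$
Put $J=G/H$ and $g=\mathcal Lf+Jf$, so that $\|g\|^2=\|\mathcal Lf\|^2-JG$. Then
$$HJ'=G'-JH'\le-\|g\|^2-2\,\mathbb E\langle g,b\rangle-\frac G{a+u}\le\|b\|^2-\frac G{a+u}.$$
Since $\|b\|^2\le k(u)^2H$, the claim follows. ∎

**Lemma 6.** *Let $\varphi$ have polynomial growth and be orthogonal in $L^2(R)$ to all polynomials of degree at most $D$. Then*
$$\|\varphi_u\|^2\le(1+u/a)^{-D-1}\|\varphi\|^2.$$
*Consequently, if $|\psi|\le1$, then $\psi*\gamma_u$ is within squared $L^2(R)$ distance $(1+u/a)^{-D-1}$ of such a polynomial.*

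*Proof.* Assume that $\varphi\ne0$ and, after a translation, that $\mathbb EX=0$. Gaussian convolution is injective, so $H(u)=\|\varphi_u\|^2>0$. Jensen's inequality gives $R_u\ge\gamma_ue^{-\mathbb E|X|^2/2u}$. Hence, with $X'$ an independent copy of $X$,
$$H(u)=\int\frac{((\varphi R)*\gamma_u)^2}{R_u}\le e^{\mathbb E|X|^2/2u}\,\mathbb E\big[\varphi(X)\varphi(X')e^{\langle X,X'\rangle/u}\big].$$
The Taylor terms of order at most $D$ vanish, and $R$ has Gaussian tails. So $H(u)=O(u^{-D-1})$ as $u\to\infty$.

By Lemma 5 with $K=0$, the rate $-d\log H/d\log(a+u)$ is nonincreasing. If it were below $D+1$ anywhere, $H$ could not decay this fast. Integrating the rate, and using $H\le\|\varphi\|^2$ near $u=0$, proves the first claim.

For the second claim, let $\varphi$ be the residual of $\psi*\gamma_u$ after projection onto the polynomials. Then $\|\varphi\|^2=\mathbb E_R[(\psi*\gamma_u)\varphi]=\mathbb E_{R_u}[\psi\varphi_u]\le\|\varphi_u\|$. Now apply the first claim. ∎

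## B Proof of Theorem 1

The density $f=dP/d\gamma_1$ is log-concave. A $P$-path is a Brownian motion reweighted by the value of $f$ at time 1. Hence, with $U_j=-\log(f*\gamma_{s_j})$,
$$\pi_{j,z}(dw)\propto\exp\Big(-\frac{|w-z|^2}{2h}-U_{j+1}(w)\Big)dw.\tag{7}$$
We have $0\preceq\nabla^2U_j\preceq I/s_j$, by Prékopa's theorem and the covariance formula used for (5). Therefore $\pi_{j,z}\in\mathcal S(h)$, and $v_j=-\nabla U_j$ is $1/s_j$-Lipschitz.

Write $\mathbb E_z$ for expectation under $\pi_{j,z}$. Differentiating (7) gives $\nabla\mathbb E_zG=\operatorname{Cov}_z(G,w)/h$. So Lemma 4 yields
$$|\mathbb E_zG|^2+h|\nabla\mathbb E_zG|^2\le\mathbb E_z|G|^2.\tag{8}$$
Thus $\mathcal T_jF=(A,\rho\sqrt h\,\nabla A)$ with $A(z)=\mathbb E_zF$. Moreover, $\mathcal T_j$ is a contraction from $L^2$ of the law of $z_{j+1}$ to $L^2$ of the law of $z_j$.

The next lemma shows that the lift also nearly preserves bounds on first derivatives.

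**Lemma 7.** *Let $F$ be smooth and $l$-Lipschitz, and put $\lambda=1+3h/s_{j+1}$. For every $z$ and every unit vector $\theta$,*
$$|\partial_\theta A|\le l,\qquad|\partial_\theta A|^2+h|\nabla\partial_\theta A|^2\le\lambda^2l^2,\qquad|\nabla A|^2+h|\nabla^2A|^2\le\lambda^2\,\mathbb E_z|\nabla F|^2.$$

*Proof.* The first bound is Lemma 4 with $G_1=\theta\cdot w$ and $G_2=F$.

Write $U=U_{j+1}$ and $s=s_{j+1}$. Integration by parts in (7) gives
$$\nabla A=\mathbb E_z\nabla F-\Gamma,\qquad\text{where }\ \Gamma=\operatorname{Cov}_z(F,\nabla U)\ \text{ and }\ \nabla\Gamma=\frac1h\mathbb E_z\big[\bar F\otimes\overline{\nabla U}\otimes\bar w\big].$$

Apply Lemma 4 to $(\partial_\theta U,F,w)$. The standard deviation of $\partial_\theta U$ is at most $\sqrt h/s$, so
$$|\Gamma\theta|\le lh/s,\qquad\sqrt h\,|\nabla(\Gamma\theta)|\le2lh/s.$$
By (8), the pair $(\mathbb E_z\partial_\theta F,\sqrt h\,\nabla\mathbb E_z\partial_\theta F)$ has norm at most $l$. The triangle inequality and $\sqrt5\le3$ give the second bound.

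Finally, put $g=(\mathbb E_z|\nabla F|^2)^{1/2}$ and apply Lemma 4 to $(F,\nabla U,w)$. Since $\|\bar F\|\le\sqrt h\,g$, we get $|\Gamma|\le gh/s$ and $\sqrt h\,|\nabla\Gamma|\le2gh/s$. Using (8) with $G=\nabla F$ gives the third bound in the same way. ∎

*Proof of Theorem 1.* Put $\Phi_i=F$ and $\Phi_j=\mathcal T_j\Phi_{j+1}=(A_j,\rho\sqrt h\,\nabla A_j)$. By Lemma 7, $\Phi_j$ is $L_j$-Lipschitz. Its matrix part has operator norm at most $\sqrt h\,L_{j+1}$ at every point. Also,
$$\sum_{k=1}^m\frac h{s_k}\le\log\frac2t,\qquad\text{so}\qquad L_0\le\frac{8L}{t^3}.\tag{9}$$

*Step 1: little energy is lost in the lifts.* Define
$$\ell_j=\|\Phi_{j+1}(z'_{j+1})\|^2-\|\Phi_j(z'_j)\|^2\ge0,\qquad g_j=\|\nabla\Phi_j(z_j')\|^2,\qquad\bar g_j=\|\nabla A_j(z_j')\|^2.$$
Then $\bar g_j\le g_j\le L_0^2d$. The Poincaré inequality for $\pi_{j,z}$ gives
$$\ell_j\le h(g_{j+1}-\rho^2\bar g_j)=h(g_{j+1}-\bar g_j)+h^{3/2}\bar g_j.$$
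Put $\lambda=1+3h/t$. Since $1-\rho^2=\sqrt h$, the third bound of Lemma 7 gives $g_j\le\sqrt h\,\bar g_j+\rho^2\lambda^2g_{j+1}$. Therefore
$$\sqrt h\,(g_{j+1}-\bar g_j)\le\lambda^2g_{j+1}-g_j.$$
As $\lambda^2-1\le7h/t$ and $mh\le1$, the right sides sum to at most $8L_0^2d/t$. Hence
$$\sum_{j<i}\ell_j\le9\sqrt h\,L_0^2d/t.\tag{10}$$

*Step 2: one step of the recurrence.* Fix $z$ and a pair $(\alpha,M)$. Expanding the square and using $\operatorname{Cov}_z(w)\preceq hI$, we get
$$\mathbb E_z\Big|\alpha+\frac\rho{\sqrt h}M\bar w-\Phi_{j+1}(w)\Big|^2\le|(\alpha,M)|^2-2\big\langle(\alpha,M),\Phi_j(z)\big\rangle+\mathbb E_z|\Phi_{j+1}|^2.$$
The right side equals
$$|(\alpha,M)-\Phi_j(z)|^2+\mathbb E_z|\Phi_{j+1}|^2-|\Phi_j(z)|^2.$$
Apply this conditionally on $\mathcal G_j$, with $z=z_j'$, $\bar w=\xi_j'$ and the clipped state.

Clipping is the Frobenius projection onto an operator-norm ball. This ball is convex and contains the matrix part of $\Phi_j(z_j')$. So clipping does not increase the distance to $\Phi_j(z_j')$.

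After clipping, replacing $\xi_j'$ by $\xi_j$ moves the next state by at most $L_{j+1}|\xi_j-\xi_j'|$. Thus $e_j=\|\hat\Phi_j-\Phi_j(z_j')\|$ satisfies
$$e_{j+1}\le\sqrt{e_j^2+\ell_j}+L_{j+1}\|\xi_j-\xi_j'\|.$$
For nonnegative numbers, $\sqrt{(p+q)^2+\ell}\le\sqrt{p^2+\ell}+q$. Induction therefore gives
$$e_i\le e_0+\Big(\sum_{j<i}\ell_j\Big)^{1/2}+\sum_{j<i}L_{j+1}\|\xi_j-\xi_j'\|.$$
Substituting (9) and (10) completes the proof. ∎

## C Proof of Theorem 3

Throughout, $\sigma=1$ and $d$ is large in terms of $\epsilon$. By the Poincaré inequality, each class has $\mathbb E|x|^2\le2d$.

Suppose some classifier has robust risk at most $1/4$ at radius $\epsilon\sqrt d$. Under any coupling of $P$ and $Q$, both points are robustly correct with probability at least $1/2$. On that event they are more than $2\epsilon\sqrt d$ apart. So under either hypothesis of the theorem,
$$W:=W_2(P,Q)\ge\epsilon\sqrt d.$$

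### C.1 Proof of Lemma 1

We show that the classes stay separated under very large noise, and then approximate a smoothed classifier by a polynomial.

*Step 1: the classes merge slowly.* Write $\mathcal I(u)=\mathcal I(P_u\|Q_u)$ and $\zeta=\log(P_u/Q_u)$. With $\Box$ taken for $P_u$, the heat equation gives $\partial_u\zeta=\Box\zeta-|\nabla\zeta|^2/2$. By (6), the derivative of $\mathrm{KL}(P_u\|Q_u)$ is $-\mathcal I(u)/2$.

Differentiating in space shows that $f=(1+u)\nabla\zeta$ satisfies the hypothesis of Lemma 5, with
$$K=-\nabla^2\log Q_u-\frac I{1+u},\qquad k(u)=\frac1{u(1+u)}.$$
Hence $H(u)=(1+u)^2\mathcal I(u)$ is nonincreasing. Its decay rate $\lambda(u)=-(1+u)H'/H$ exceeds $(1+u)G/H$ by an amount in $[0,2/u]$. Lemma 5 therefore gives
$$\lambda(u')\le\lambda(u)+3/u\qquad(u'\ge u).\tag{11}$$

For $u\ge0$ and $b>0$, convexity of relative entropy gives $\mathrm{KL}(P_{u+b}\|Q_{u+b})\le W_2(P_u,Q_u)^2/(2b)$. This entropy is at least $b\,\mathcal I(u+2b)/2$, because $\mathcal I$ is nonincreasing. Thus
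$$\mathcal I(u+2b)\le W_2(P_u,Q_u)^2/b^2.\tag{12}$$
In particular, $H(t/2)\le CW^2/t^2$. On the other hand, (3) gives
$$H(t)\ge W_2(P_t,Q_t)^2\ge(W-2\sqrt{td})^2\ge W^2/4.$$
So $\lambda(u)\le Ct^{-1}\log(1/t)$ for some $u\in[t/2,t]$. By (11), $\lambda\le\Lambda:=Ct^{-2}$ on $[t,\infty)$.

*Step 2: the merging time is large.* The overlap $\int\min(P_u,Q_u)$ is continuous in $u$ and tends to 1. If it is at least $1/2$, the normalized minimum has relative entropy at most $\log2$ with respect to both laws. Then (3) gives $W_2(P_u,Q_u)^2\le6(1+u)$. This fails at $u=t$, so the overlap equals $1/2$ at some $u_*>t$.

Put $a=1+u_*$ and $b=a/\Lambda$. By Step 1 and (12),
$$c\epsilon^2d\,a^{-\Lambda}\le H(u_*+2b)\le Ca\Lambda^2.$$
Hence $a\ge d^{1/(2\Lambda)}$, and $u_0:=u_*-b\ge a/2$. The bound $\lambda\le\Lambda$ also gives $H(u_0)\le CH(u_*+2b)$. Therefore $a\,\mathcal I(u_0)\le C\Lambda^2$.

*Step 3: one log-concave law dominates both classes.* Let $V_1,V_2$ be the potentials of $P_{u_0},Q_{u_0}$, and put $\tilde V_k=V_k-|x|^2/(4a)$. By (5), the Hessians of $\tilde V_1,\tilde V_2$ lie between $I/(2a)$ and $2I/a$.

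Let $\tilde V$ be the largest convex minorant of $\min(\tilde V_1,\tilde V_2)$. Define the probability density $R=Z^{-1}\exp(-\tilde V-|x|^2/(4a))$. Then $R\in\mathcal S(2a)$ and $ZR\ge\max(P_{u_0},Q_{u_0})$. We now bound $Z$.

By strong convexity, for each $x$ the affine function
$$x'\mapsto\min_k\tilde V_k(x)-a|\nabla V_1(x)-\nabla V_2(x)|^2+\nabla\tilde V_1(x)\cdot(x'-x)$$
lies below both $\tilde V_1$ and $\tilde V_2$. So $\Theta=\tilde V_1-\tilde V$ satisfies
$$0\le\Theta\le(V_1-V_2)_++a|\nabla V_1-\nabla V_2|^2.$$
Under $P_{u_0}$ we have $\mathbb E(V_1-V_2)_+\le\mathbb Ee^{V_1-V_2}=1$. Hence $\mathbb E\Theta\le1+a\,\mathcal I(u_0)\le C\Lambda^2$.

Since $\tilde V$ is convex, at almost every $x$ and for all $x'$,
$$0\le\Theta(x')\le\Theta(x)+\nabla\Theta(x)\cdot(x'-x)+|x'-x|^2/a.$$
Minimizing over $x'$ gives $|\nabla\Theta|^2\le4\Theta/a$. The log-Sobolev inequality for $R$ now yields
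$$\log Z-\mathbb E\Theta=\mathrm{KL}(P_{u_0}\|R)\le a\,\mathbb E|\nabla\Theta|^2\le4\,\mathbb E\Theta.$$
So $\log Z\le C\Lambda^2$.

*Step 4: a stable polynomial exists.* Let $\psi=\operatorname{sign}(P_{u_*}-Q_{u_*})$. The means of $\psi*\gamma_b$ under $P_{u_0}$ and $Q_{u_0}$ differ by 1. Apply Lemma 6 to $R$ with $D_0=\lceil C\Lambda^3\rceil$. It gives a polynomial $p$ whose squared $L^2(R)$ distance from $\psi*\gamma_b$ is at most
$$\big(1+1/(2\Lambda)\big)^{-D_0}\le1/(16Z).$$
So the $L^2$ error of $p$ is at most $1/4$ under both $P_{u_0}$ and $Q_{u_0}$.

Put $q_*=p*\gamma_{u_0}$, a polynomial of degree at most $D_0$, and put $\mu=(P+Q)/2$. The class means of $q_*$ differ by at least $1/2$, so $\operatorname{Var}_\mu q_*\ge1/16$. Also $|\nabla q_*|^2\le(p^2*\gamma_{u_0})/u_0$, so $\mathbb E_\mu|\nabla q_*|^2\le4/a$. The population ratio of $q_*$ is thus at most $64/a$.

*Step 5: the empirical minimizer.* Use (4) for $\mu$ with $\beta=1/10$. Normalize $q$ to have mean 0 and variance 1 under $\mu$. Then $|\hat{\mathbb E}q|\le1/10$ and $\mathbb E_\mu|\nabla q|^2\le128/a$.

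By Poincaré, the variance of $q$ within each class is at most $256/a$. Hence its two class means have opposite signs and absolute value at least $0.9$. With the right choice of sign, a mistake requires $q$ to deviate from its class mean by at least $1/2$.

By the Carbery–Wright bound, this has probability at most $\big(32(Ck)^{D_0}/\sqrt a\big)^k$. For $k=a^{1/(4D_0)}$ and large $d$, this is at most $e^{-k}$. The lemma follows with $K=8\Lambda D_0$. ∎

### C.2 Proof of Lemma 2

*Step 1: approximating a lift by polynomials.* Fix $1\le j<m$ and a scalar polynomial $p$ in $z_{j+1}$. Let $A=\mathbb E[p\mid z_j]$, and let $\Pi^D$ be the $L^2$ projection onto polynomials in $z_j$ of degree at most $D$.

We can realize the path as $z_j=\tau_jY_{u_j}$, where $Y_u=x+W_u$ and $u_j=s_j/\tau_j$. Then $u_j-u_{j+1}\ge h$ and $1+u_j\le1/h$.

For $u\ge u_j$, put $A_u=\mathbb E[p\mid Y_u]$. Given $Y_u$, the law of $Y_{u_{j+1}}$ lies in $\mathcal S(u-u_{j+1})$. Lemma 4 therefore gives $\|\nabla A_u\|\le\|p\|/\sqrt h$ and $\|\nabla^2A_u\|\le2\|p\|/h$, with derivatives taken in $Y_u$. By (5) and (6), $\|\mathcal LA_u\|\le3\|p\|/h$.

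Put $\varphi=A-\Pi^DA$ and $\varphi_u=\mathbb E[\varphi\mid Y_u]$. Polarizing the first identity of Lemma 5 gives $\frac d{du}\mathbb E[A_u\varphi_u]=\mathbb E[\varphi_u\mathcal LA_u]$. Apply Lemma 6 to $P_{u_j}\in\mathcal S(1+u_j)$. For $D\ge2$ we obtain
$$\|\varphi\|^2=\mathbb E[A\varphi]=-\int_{u_j}^\infty\mathbb E[\varphi_u\mathcal LA_u]\,du\le\frac{3\|p\|\|\varphi\|}h\int_{u_j}^\infty\Big(\frac{1+u_j}{1+u}\Big)^{(D+1)/2}du.$$
Hence
$$\|A-\Pi^DA\|\le\frac{C\|p\|}{h^2D}.\tag{13}$$

Given $x$, the vector $z_j$ is Gaussian with covariance $\tau_js_jI\succeq h^2I$. By Hermite expansion, every polynomial $q$ in $z_j$ of degree at most $k$ satisfies
$$\|\nabla q\|\le\sqrt k\,\|q\|/h.\tag{14}$$
Apply (13) and (14) to the terms of $A-\Pi^DA=\sum_{l\ge0}(\Pi^{2^{l+1}D}-\Pi^{2^lD})A$. The gradients form a convergent series in $L^2$, and
$$\|\nabla(A-\Pi^DA)\|\le\frac{C\|p\|}{h^3\sqrt D}.\tag{15}$$

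*Step 2: sampling error.* Each pair $(z_j,z_{j+1})$ is log-concave. With $d^{CD}$ samples, (4) holds with $\beta=1/D$ for all these pairs, with probability at least $1-d^{-2}$.

Let $p$ have degree at most $D$, and put $q=\hat\Pi_jp-\Pi^Dp$. The normal equations give
$$(1-\beta)\|q\|^2\le\hat{\mathbb E}q^2=\hat{\mathbb E}\big[q(p-\Pi^Dp)\big]\le\beta\|q\|\|p\|.$$
So $\|q\|\le2\beta\|p\|$, and (14) bounds its gradient.

For $j=0$, apply (4) to $p$, $1$ and $\theta\cdot(z_1-\mathbb Ez_1)$, for unit vectors $\theta$. The last polynomial has norm at most $\sqrt h$. So the empirical mean has error at most $\beta\|p\|$, and the empirical covariance vector has error at most $3\beta\sqrt h\,\|p\|$.

Let $\hat{\mathcal T}_j$ be the empirical lift used by the algorithm. Combining these estimates with (13) and (15) gives
$$\|\hat{\mathcal T}_jp-\mathcal T_jp\|\le\eta\|p\|,\qquad\eta=\frac C{h^3\sqrt D}.$$
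Summing squares extends this to vector-valued $p$.

*Step 3: accumulation.* We have $\|z_j\|\le2\sqrt d$, so $\|v_i\|\le4\sqrt d/h$. The initial estimate of $v_i$ has error at most $2\eta\sqrt d/h$.

The true lifts are contractions. So each empirical lift turns an error $e$ into at most $(1+\eta)e+\eta\|v_i\|$. For $D\ge Ch^{-12}$ we have $m\eta\le1$, and the final error is at most
$$Cm\eta\sqrt d/h\le C\sqrt d/(h^5\sqrt D)\le h\sqrt d.$$
This proves the lemma. ∎

### C.3 Proof of Lemma 3

Suppose that the event $\operatorname{cost}_Q\le\operatorname{cost}_P$ has probability greater than $e^{-\kappa}$. Let $\nu$ be the law of a $P$-path conditioned on this event. Its relative entropy with respect to the $P$-path is at most $\kappa$. We will show that the law of $z_m$ under $\nu$ is close to that of both classes, which is impossible.

All second moments below are finite, because clipping makes $\hat v_j$ grow at most linearly in the path.

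*Step 1: the conditioned path.* Let $\nu_j$ be the conditional law of $z_{j+1}$ given $z_0,\dots,z_j$, and write its mean as $z_j+hb_j$. Put $\omega_j=\|W_2(\nu_j,\pi^P_{j,z_j})\|$. The chain rule for relative entropy and (3) give
$$\sum_j\frac{\omega_j^2}h\le2\kappa,\qquad\sum_j\omega_j\le\sqrt{2\kappa},\qquad h\|b_j-v_j^P(z_j)\|\le\omega_j.\tag{16}$$

For $R\in\{P,Q\}$, put
$$\beta_j^R=\|b_j-\hat v_j^R\|,\qquad\mathcal E_R=\Big(h\sum_j(\beta_j^R)^2\Big)^{1/2}.$$
The prediction $\hat v_j^R$ depends only on $z_0,\dots,z_j$. Therefore
$$\mathbb E_\nu\operatorname{cost}_R=\frac1h\sum_j\|z_{j+1}-z_j-hb_j\|^2+\mathcal E_R^2.$$
The first term does not depend on $R$. By the choice of $\nu$,
$$\mathcal E_Q\le\mathcal E_P.\tag{17}$$

*Step 2: coupling with a clean path.* For either class, the innovations are nearly Gaussian. Indeed, (7) gives $v_j(z)=-\mathbb E_z\nabla U_{j+1}$. So the Fisher information of $\pi_{j,z}$ relative to $\mathcal N(z+hv_j(z),hI)$ equals $\mathbb E_z|\overline{\nabla U_{j+1}}|^2$, which is at most $hd/t^2$. By (3), the centered version of $\pi_{j,z}$ is within $h^{3/2}\sqrt d/t$ of $\gamma_h$ in $W_2$, for every $z$.

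Fix $R\in\{P,Q\}$ and drop the superscript. Construct $z\sim\nu$ and an $R$-path $z'$ together, one step at a time. Given both pasts, couple the residual $\xi_j$ from (2) optimally with the innovation $\xi'_j$ of $z'$. Then $z'$ is Markov for the joint filtration.

The conditional mean of $\xi_j$ is $h(b_j-\hat v_j)$, and centering two laws does not increase their $W_2$ distance. Compare in turn the centered $\nu_j$, the centered $\pi^P_{j,z_j}$, the Gaussian $\gamma_h$ and the centered $\pi^R_{j,z'_j}$. This gives
$$\|\xi_j-\xi_j'\|\le h\beta_j+\omega_j+2h^{3/2}\sqrt d/t.\tag{18}$$

Put $\delta=25h^{1/4}t^{-5}\sqrt d$. Define $T_0=0$ and $T_{j+1}=(1+3h/s_{j+1})T_j+\|\xi_j-\xi'_j\|$. Theorem 1, applied with $F=v_j$, says that
$$\|\hat v_j-v_j(z_j')\|\le\delta+T_j/s_j.\tag{19}$$
We also have
$$z_{j+1}-z'_{j+1}=z_j-z'_j+h\big(\hat v_j-v_j(z'_j)\big)+\xi_j-\xi_j'.$$
Let $S_j=T_j+\|z_j-z_j'\|$. Then $S_0=0$, and (18) and (19) give
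$$S_{j+1}\le(1+4h/s_{j+1})S_j+2h\beta_j+2\omega_j+2h\delta.\tag{20}$$

*Step 3: the correct class predicts well.* Take $R=P$. By (16), (19) and the Lipschitz bound on $v_j$,
$$\beta_j^P\le\omega_j/h+\delta+S_j^P/s_j.$$
Substituting in (20) gives
$$S^P_{j+1}\le(1+6h/s_{j+1})S^P_j+4\omega_j+4h\delta.$$
By (9) and (16),
$$\max_jS_j^P\le Ct^{-6}(\sqrt\kappa+\delta),\qquad\text{and hence}\qquad\mathcal E_P\le Ct^{-7}(\sqrt\kappa+\delta).$$

*Step 4: the other class cannot predict as well.* Take $R=Q$. We have $h\sum_j\beta_j^Q\le\mathcal E_Q$. So (20), (9), (16) and (17) give
$$S_m^Q\le Ct^{-4}(\mathcal E_Q+\sqrt\kappa+\delta)\le Ct^{-11}(\sqrt\kappa+\delta).$$
By (1), $\sqrt\kappa+\delta\le26c_0t^{12}\sqrt d$. The endpoint laws of the $P$-path and the $Q$-path are therefore within $S_m^P+S_m^Q\le Cc_0t\sqrt d$ of each other in $W_2$.

However, the endpoint is $(1-t)x$ plus Gaussian noise of covariance $t(1-t)I$. So this distance is at least
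$$(1-t)\epsilon\sqrt d-2\sqrt{td}\ge\epsilon\sqrt d/2.$$
For small enough $c_0$, this is a contradiction. ∎

### C.4 Completing the proof

Let $n$ be the sample size in Lemma 2. Let the second unlabeled batch have $4n$ points, and use $n$ points from each part.

Since $n$ is polynomial in $d$, Lemma 1 implies that, with probability $1-O(d^{-2})$, the labeled point and the whole batch are split according to their true classes. Each class then has at least $n$ points, except with exponentially small probability. Apply Lemma 2 to the true classes and take a union bound. The hypothesis of Lemma 3 holds with probability $1-O(d^{-2})$, and we fix such estimates.

Let $p_y(x)$ be the probability, over a fresh bridge, that the noisy path of $x$ has $\operatorname{cost}_{P_{-y}}\le\operatorname{cost}_{P_y}$. Lemma 3 says that $\mathbb E_{P_y}p_y\le e^{-\kappa}$.

The law of the path depends on $x$ only through $z_m/(1-t)\sim\mathcal N\big(x,\frac t{1-t}I\big)$. So the likelihood ratio between the paths of $x'$ and $x$ has second moment at most $e^{|x-x'|^2/t}$. By Cauchy–Schwarz,
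$$p_y(x')^2\le p_y(x)\,e^{\kappa/2}\qquad\text{whenever }|x'-x|\le r.$$

Call $x$ *good* for $y$ if $p_y(x)<e^{-\kappa/2}/16$ and $|x|\le4\sqrt d$. By Markov's inequality and concentration of $|x|$, a point from $P_y$ is good except with probability at most $16e^{-\kappa/2}+e^{-d}$.

Perturb a good point by at most $r/2$ and round it to the grid. Rounding moves it by at most $r/2$. The result $x'$ therefore satisfies $|x'|\le5\sqrt d$ and $p_y(x')<1/4$.

For a fixed grid point with $p_y(x')<1/4$, Hoeffding's inequality shows that the majority vote differs from $y$ with probability at most $e^{-d^2/8}$. There are at most $(1+10d/r)^d$ grid points of norm at most $5\sqrt d$. Hence, with probability at least $1-d^{-2}$, the stored bridges give the right majority at all such points and for both labels. On this event,
$$R_{r/2}(\hat f)\le16e^{-\kappa/2}+e^{-d}\le17e^{-\kappa/2}.$$
By (1), $r/2\ge c\epsilon^{25}\sqrt d$ and $\kappa/2\ge c\epsilon^{48}d$. The total failure probability is at most $1/d$ for large $d$.

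Finally, every state has dimension at most $(d+1)^{m+1}$, and $m$, $D$ and $D_0$ are all $\mathrm{poly}(1/\epsilon)$. So the sample size, the training time and the prediction time are $d^{\mathrm{poly}(1/\epsilon)}$. ∎
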